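# Efficient and Private Reconstruction from Binned Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy is used to publish large collections of noisy tables, which must be reconciled before use. Mullins et al. showed that the pseudoinverse reconstruction from noisy marginals can be computed without forming the exponentially large data vector. Their method takes time $O(|\gamma|2^{|\gamma|}n_\gamma)$ for each marginal with attribute set $\gamma$ and $n_\gamma$ cells. It requires every table either to resolve an attribute completely or to sum it out.

In this paper, we remove that restriction. Each table may have its own noise scale and may group the values of each attribute into its own intervals, which need not have equal lengths or be nested across tables. For a bounded number of binned attributes per table, we compute the pseudoinverse reconstruction to accuracy $\varepsilon$ in time $m\operatorname{polylog}(m)\log(1/\varepsilon)$, where $m$ is the total number of input and output cells. On ordinary marginals the algorithm is exact and saves the factor $2^{|\gamma|}$. Allowing arbitrary subsets as bins, or tables with missing cells, makes the problem as hard as solving general sparse linear systems with coefficients in $\{0,\pm1\}$.

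## 1 Introduction

Statistical agencies use differential privacy to publish tables of counts about sensitive populations. The tables overlap, and after noise is added they contradict one another. *Reconstruction* combines them into consistent answers to a workload of queries. The standard choice is weighted least squares, computed through the pseudoinverse of the query matrix.

The obstacle is size, since this matrix has one column for every possible record. Mullins et al. [1] overcame it for marginal queries. Building on the residual basis of Xiao et al. [2], they split each noisy marginal into independent residuals and averaged the copies of each residual. They proved that the result equals the pseudoinverse reconstruction.

Published tables often do not fit this model. One table may give age in single years, another in five-year groups, and a third in irregular brackets. Awan et al. [3] note that a major 2020 Census product falls outside their framework for this reason, and they use only a subset of its measurements. Hierarchical and grid methods for range queries [4, 5] also measure an attribute at several resolutions. With such measurements, averaging residuals no longer gives the least-squares solution.

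We introduce BMP (Binned Marginal Pseudoinversion), which handles tables with arbitrary interval bins. Our main result, Theorem 3, shows that BMP runs in time nearly linear in the size of its input and output when each table has a bounded number of binned attributes. There is no restriction on the total number of attributes, the pattern of overlaps, the number of different binnings of an attribute, or the ratios between noise scales.

The theorem contains the pseudoinversion theorem of [1] as a special case, with a better running time. We complement it with reductions showing that two further extensions would give nearly linear time solvers for general sparse sign matrices.

## 2 Preliminaries

A record has $d$ attributes, and attribute $i$ takes values in $[n_i]=\{1,\dots,n_i\}$ with $n_i\ge2$. The data universe is $\mathcal X=\prod_i[n_i]$ and has size $n$. The data vector $p\in\mathbb R^{\mathcal X}$ counts the copies of each record.

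Norms are Euclidean or spectral, $\preceq$ is the positive semidefinite order, and $f_\Gamma$ is the restriction of a vector $f$ to an index set $\Gamma$. As in [1], running times count operations in exact arithmetic. Square roots and random draws have unit cost.

### 2.1 Linear queries, marginals, and binned marginals

For $\gamma\subseteq[d]$, the marginal query matrix $M_\gamma$ sums $p$ over the attributes outside $\gamma$. It has $n_\gamma=\prod_{i\in\gamma}n_i$ rows. A workload $\mathcal W$ is a collection of attribute sets, and $\mathcal W^\downarrow$ is the collection of their subsets.

A *cut set* for attribute $i$ is a set $C=\{c_1<\dots<c_q\}\subseteq[n_i]$ with $c_q=n_i$. Put $c_0=0$, and let $B_C$ be the $q\times n_i$ matrix whose rows indicate the intervals $(c_{h-1},c_h]$. We are given *binned marginals*
$$Q_j=\bigotimes_{i=1}^d B_{C_{j,i}},\qquad j\in\mathcal Q .$$
Table $j$ has attribute set $\gamma_j=\{i:|C_{j,i}|\ge2\}$ and $m_j=\prod_i|C_{j,i}|$ cells. Only its cut sets for $i\in\gamma_j$ are listed in the input. We assume that every attribute occurs in some measured or workload table.

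Attribute $i$ is *plain* if every $C_{j,i}$ equals $\{n_i\}$ or $[n_i]$, and *binned* otherwise. Our bounds use three parameters:

- $m=\sum_{j\in\mathcal Q}m_j+\sum_{\gamma\in\mathcal W}n_\gamma$, the number of input and output cells.
- $k$, the largest number of binned attributes in any $\gamma_j$ or any $\gamma\in\mathcal W$.
- $b$, the largest side length of a measured or workload table along a binned attribute.

We write $\ell=1+\lceil\log_2b\rceil$. Note that $2^k\le m$ and $b\le m$. The notation $\tilde O$ hides a power of $\log m$ with an absolute exponent.

### 2.2 Differential privacy

The measurements are $y_j=Q_jp+\mathcal N(0,\sigma_j^2I)$, with independent noise and $\sigma_j>0$. Our algorithm sees the data only through them. It therefore inherits their privacy guarantee by the post-processing property [6].

### 2.3 Query answer reconstruction

Stack the matrices $Q_j/\sigma_j$ into $V$ and the vectors $y_j/\sigma_j$ into $v$. The *pseudoinverse reconstruction* is $\hat p=V^+v$, the minimizer of $\|Vp-v\|$ that has least norm. We want the workload answers $M_\gamma\hat p$ and the fitted tables $Q_j\hat p$. By the Gauss–Markov theorem, the fitted tables are the best linear unbiased estimates.

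For $k=0$, Mullins et al. [1, Theorem 3 and Appendices D–E] compute the workload answers in time $O(|\gamma|2^{|\gamma|}n_\gamma)$ per measured or requested marginal. Awan et al. [3] give another method for the fitted tables, and Fuentes et al. [7] use residual reconstruction in an adaptive mechanism. Lebeda, Nikolov and Tang [8] recover a marginal from Fourier measurements in time $O(n_\gamma\log n_\gamma)$. The mechanisms in [8, 9, 10] support range workloads by choosing measurements whose structure makes reconstruction easy. In our problem the measurements are given.

Binned marginals form a union of Kronecker products. McKenna et al. [11] observe that no simple formula is known for the pseudoinverse of such a union. Two-pass algorithms handle a single hierarchy [4, 12, 13]. Ghazi et al. [13] also allow irregular queries at each node of the hierarchy, using dense matrices indexed by the joint domain of the attributes that are measured asymmetrically. We know of no earlier nearly linear bound for general binned marginals, even when $d=2$.

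## 3 Marginal Reconstruction from Binned Marginals

In this section, we reduce pseudoinversion to two small least-squares problems of the same form.

**Why averaging fails.** Take one attribute with three values. Measure its histogram and the table with bins $\{1\},\{2,3\}$, both with unit noise. Inverse-variance averaging of the two totals gives variance $(1/3+1/2)^{-1}=6/5$. Averaging within each bin and then adding gives the smaller variance $1/2+2/3=7/6$. So even the total cannot be estimated separately from the other residuals.

**Prefix coordinates.** Let $S_q$ be the $q\times q$ lower triangular matrix of ones. Its inverse $\nabla_q$ takes successive differences. Let $U_q$ be the orthogonal Haar matrix of Appendix A, whose last column is constant. Define
$$T=\bigotimes_iT_i,\qquad T_i=\begin{cases}S_{n_i}&i\text{ binned},\\ \sqrt{n_i}\,U_{n_i}^\top&i\text{ plain}.\end{cases}$$
Each $T_i$ is invertible and has last row $1^\top$. On binned attributes, $T$ is the familiar prefix-sum cube [14]. Let $\Gamma_j=\prod_iC_{j,i}\subseteq\mathcal X$ be the *grid* of table $j$, and let $\Gamma=\bigcup_j\Gamma_j$. Each table measures $Tp$ on its grid.

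**Lemma 1.** *We have $Q_jp=\nu_j^{-1/2}O_j\Delta_j(Tp)_{\Gamma_j}$, where $\nu_j$ is the product of $n_i$ over the plain $i\in\gamma_j$, and*
$$O_j=\bigotimes_{i\in\gamma_j}\begin{cases}I&i\text{ binned}\\U_{n_i}&i\text{ plain}\end{cases},\qquad \Delta_j=\bigotimes_{i\in\gamma_j}\begin{cases}\nabla_{|C_{j,i}|}&i\text{ binned}\\I&i\text{ plain}\end{cases}.$$

**Residual coordinates.** To find the solution of least norm, we center the prefix sums. Put $N_i=I$ for plain $i$. For binned $i$, put
$$(N_if)(u)=f(u)-\tfrac{u}{n_i}f(n_i)\quad(u<n_i),\qquad (N_if)(n_i)=f(n_i).$$
Let $N=\bigotimes_iN_i$, $R_i=N_iT_i$ and $R=\bigotimes_iR_i$.

The *support* of a point $u\in\mathcal X$ is $\{i:u_i\ne n_i\}$. Let $\Omega_\tau$ be the set of points with support $\tau$. The rows of $R$ indexed by $\Omega_\tau$ form a basis for the $\tau$-residual queries of [1, 2]. We identify $\mathcal X_\gamma=\prod_{i\in\gamma}[n_i]$ with $\bigcup_{\tau\subseteq\gamma}\Omega_\tau$.

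For a vector $\alpha$, view $\alpha_{\Omega_\tau}$ as an array indexed by $\prod_{i\in\tau}[n_i-1]$. Let $\alpha[\tau]$ be this array padded with zeros at index $n_i$ along each binned attribute. Let $\Delta_\tau$ apply $\nabla_{n_i}$ along each binned $i\in\tau$.

**Lemma 2.** *Let $p\in\mathbb R^{\mathcal X}$ and $\alpha=Rp$.*

*(a) The principal submatrix $N_\Gamma$ of $N$ is invertible, and $\alpha_\Gamma=N_\Gamma(Tp)_\Gamma$.*

*(b) There are constants $c_\tau>0$, independent of $p$, such that $\|p\|^2=\sum_{\tau\subseteq[d]}c_\tau\|\Delta_\tau\alpha[\tau]\|^2$.*

*(c) For every $\gamma$, $M_\gamma p=\big(\bigotimes_{i\in\gamma}R_i^{-1}\big)\alpha_{\mathcal X_\gamma}$.*

These identities give the following algorithm.

> **Algorithm 1: Binned Marginal Pseudoinversion (BMP)**
>
> **Input:** workload $\mathcal W$; cut sets, noise scales $\sigma_j$ and measurements $y_j$ for $j\in\mathcal Q$.
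>
> 1. Set $w_j=O_j^\top y_j/\sigma_j$ for $j\in\mathcal Q$.
> 2. *Fit:* find $\hat f\in\mathbb R^\Gamma$ minimizing $\sum_j\|\sigma_j^{-1}\nu_j^{-1/2}\Delta_jf_{\Gamma_j}-w_j\|^2$.
> 3. *Center:* set $\hat\alpha_\Gamma=N_\Gamma\hat f$.
> 4. *Complete:* for $\tau\in\mathcal W^\downarrow$, choose $\hat\alpha$ on $\Omega_\tau\setminus\Gamma$ to minimize $\|\Delta_\tau\hat\alpha[\tau]\|$.
> 5. Return $\hat\mu_\gamma=\big(\bigotimes_{i\in\gamma}R_i^{-1}\big)\hat\alpha_{\mathcal X_\gamma}$ for $\gamma\in\mathcal W$, and $\hat y_j=\nu_j^{-1/2}O_j\Delta_j\hat f_{\Gamma_j}$ for $j\in\mathcal Q$.

**Theorem 1.** *If Lines 2 and 4 are solved exactly, then $\hat\mu_\gamma=M_\gamma V^+v$ and $\hat y_j=Q_jV^+v$.*

The results of this section are proved in Appendix B. Line 2 determines the set of least-squares solutions, and Line 4 finds the required coordinates of the shortest one.

## 4 Reconstruction in Nearly Linear Time

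In this section, we (1) solve the two subproblems of BMP, (2) state the main theorem, and (3) examine its hypotheses.

### 4.1 Least squares on glued grids

Call a square matrix $\Delta$ a *$(k,b)$-grid operator* if, after reordering coordinates, it is block diagonal and each block is a Kronecker product of at most $k$ matrices $\nabla_q$ with $2\le q\le b$. The empty product is the scalar $1$. Call $J$ a *gluing matrix* if it has at most one nonzero per row and no zero column. A column of $J$ ties grid points to one unknown, and a zero row holds a point fixed.

Lines 2 and 4 both have the form $\min_x\|\Delta Jx-w\|$. In Line 2, $J$ copies each unknown to the grids containing it and applies the weights. In Line 4, $J$ inserts the free coordinates.

**Theorem 2.** *Let $\Delta$ be a $(k,b)$-grid operator of order $M$, let $J$ be a gluing matrix, and let $x^*$ minimize $\|\Delta Jx-w\|$. For $0<\varepsilon,\eta\le1/2$, one can compute $\tilde x$ in time*
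$$2^k\ell^{5k/2}M\,\log(1/\varepsilon)\log^{O(1)}(M/\eta)$$
*such that $\|\Delta J(\tilde x-x^*)\|\le\varepsilon\|w\|$ with probability at least $1-\eta$.*

For $k=1$, the subproblems of BMP are Laplacian systems, so the solver of Spielman and Teng [15] would suffice. For $k\ge2$, an equation involves up to $2^k$ unknowns, and the normal matrix need not be diagonally dominant.

The proof is in Appendix C. We first replace exact gluing by a sparse penalty, following the auxiliary space method [16]. Each grid can then use its own hierarchical basis of tent functions [17], however its cut points interleave with those of other grids. In these bases the problem becomes a ridge regression with sparse rows, whose column norms have a nearly linear sum.

We precondition this regression recursively. That step draws on chains of regularized preconditioners, as used by Dereziński and Sidford [18], on leverage score sampling [19, 20], and on the polynomial recursion of Axelsson and Vassilevski [21]. We prove the version we need in full.

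### 4.2 Reconstruction from binned marginals

**Theorem 3 (Efficient pseudoinversion of binned marginal query matrices).** *Consider any binned marginals $(Q_j)_{j\in\mathcal Q}$, noise scales $\sigma_j>0$, measurements $y_j$, and marginal workload $\mathcal W$. Let $\sigma_{\max}=\max_j\sigma_j$.*

*(a) If $k=0$, BMP computes every $M_\gamma V^+v$ and $Q_jV^+v$ exactly and deterministically in time*
$$O\Big(\sum_{j\in\mathcal Q}(1+|\gamma_j|)m_j+\sum_{\gamma\in\mathcal W}(1+|\gamma|)n_\gamma\Big).$$

*(b) If $k\ge1$ and $0<\varepsilon\le1/2$, BMP can be run in time*
$$\tilde O\big(m\,\ell^{4k}\log(1/\varepsilon)\big)$$
*so that, with probability at least $1-1/m$, for all $\gamma\in\mathcal W$ and $j\in\mathcal Q$,*
$$\|\hat\mu_\gamma-M_\gamma V^+v\|\le\varepsilon\sigma_{\max}\|v\|,\qquad \|\hat y_j-Q_jV^+v\|\le\varepsilon\sigma_{\max}\|v\|.$$

The proof is in Appendix D. With equal noise scales, $V^+v=Q^+y$ for the stacked queries $Q$ and measurements $y$, and the error bound is $\varepsilon\|y\|$.

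Part (a) is the setting of [1]. The factor $2^{|\gamma|}$ disappears because all residuals of a table are transformed together, as in Yates's algorithm [22]. Part (b) is the main contribution. It also covers categorical attributes that are coarsened along arbitrary taxonomy trees, because a depth-first ordering of the leaves makes every subtree an interval.

### 4.3 Reconstruction beyond complete interval tables

Theorem 3 assumes that bins are intervals and that every cell of a table is measured. Without either assumption, pseudoinversion can encode general sparse systems.

**Theorem 4.** *Let $Ax=\beta$ be a consistent system in which $A$ has entries in $\{0,\pm1\}$, has $z$ nonzeros, and has no zero row or column. In time $O(z)$ one can build a reconstruction problem with $m=O(z)$, unit noise scales and $\|y\|\le\sqrt2\|\beta\|$, such that specified entries of the workload answers solve $Ax=\beta$. This can be done in either of the following settings:*

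*(a) one attribute and three tables, each a partition into arbitrary subsets;*

*(b) binary attributes and marginals on at most three attributes, with only some cells measured.*

The proof is in Appendix E. Extending Theorem 3(b) to either setting would thus solve all such systems to accuracy $\varepsilon\|\beta\|$ in time $\tilde O(z\log(1/\varepsilon))$. No such solver is known. This is a barrier of the kind studied by Kyng and Zhang [23], and it is not an unconditional lower bound. The encoding in (b) follows an idea of Průša and Werner [24] for local marginal polytopes.

### 4.4 Computational complexity

Table 1 compares the running times. Once the columns of $J$ are normalized, $\Delta J$ has condition number at most $(2b)^k$. Chebyshev iteration on the subproblems of BMP therefore gives the fifth row. Since $b^k$ can be of order $m$, that bound can be quadratic.

| Measurements | Method | Running time |
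|---|---|---|
| Marginals | Mullins et al. [1] | $O(\sum_\gamma\lvert\gamma\rvert2^{\lvert\gamma\rvert}n_\gamma)$ |
| Fourier queries | Lebeda et al. [8] | $O(\sum_\gamma n_\gamma\log n_\gamma)$ |
| Marginals | **Theorem 3(a)** | $O(\sum_\gamma\lvert\gamma\rvert n_\gamma)$ |
| Binned marginals | BMP with dense linear algebra | $O(m^{\omega+o(1)})$ |
| Binned marginals | BMP with Chebyshev iteration | $\tilde O(mb^k\log(1/\varepsilon))$ |
| Binned marginals | **Theorem 3(b)** | $\tilde O(m\log(1/\varepsilon))$ |

*Table 1: Running times. Sums range over the measured and requested attribute sets, taken to be nonempty, and $\omega$ is the matrix multiplication exponent. In the last three rows $k$ is fixed, and the logarithmic factors may depend on it.*

## 5 Discussion

We have shown that pseudoinverse reconstruction takes nearly linear time even when tables bin their attributes in unrelated ways and the residuals no longer decouple.

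**Limitations.** The results are theoretical, and we have not run experiments. The logarithmic factors in Theorem 3(b) are large and grow exponentially with $k$. We do not analyze rounding errors. A workload marginal is charged at full resolution even if only a coarse version is wanted. As with any pseudoinverse reconstruction, the answers can be negative.

**Future work.** It would be useful to reduce the factor $\ell^{4k}$ and to make the solver deterministic. Another direction is to combine BMP with the local non-negativity constraints of [1], with a bound on the total running time.

## Appendix A. Haar Matrices and Grid Operators

Split $[q]$ recursively into two intervals whose sizes differ by at most one, stopping at singletons. Suppose an interval is split into parts of sizes $a$ and $a'$. Associate with it the vector equal to $\sqrt{a'/(a(a+a'))}$ on the left part, $-\sqrt{a/(a'(a+a'))}$ on the right part, and zero elsewhere. These $q-1$ vectors have sum zero and are orthonormal. Followed by the constant vector $1/\sqrt q$, they are the columns of $U_q$.

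One pass over the tree applies $U_q$ or $U_q^\top$ in time $O(q)$. The matrices $\nabla_q$ and $R_i^{-1}=T_i^{-1}N_i^{-1}$ can also be applied in linear time. Working one axis at a time, a Kronecker product of $h$ such matrices costs $O(h)$ operations per entry.

**Lemma 3.** *Let $\Delta$ be a $(k,b)$-grid operator of order $M$.*

*(a) We have $\|\Delta\|\le2^k$, and $\|\Delta^{-1}\|$ is at most the largest order of a block.*

*(b) In time $O((k+1)\ell^kM)$ one can compute a square matrix $\Phi$ and numbers $a_1,\dots,a_M\ge1$ such that $\Delta\Phi$ is orthogonal, $\Phi$ has at most $\ell^k$ nonzeros per row, and*
$$\Phi^\top\Phi\preceq\ell^k\operatorname{diag}(a_i^2),\qquad\sum_ia_i\le\ell^kM.$$

*Proof.* Part (a) follows from $\|\nabla_q\|\le2$ and $\|S_q\|\le q$.

For (b), first consider $\Phi_q=S_qU_q$, so that $\nabla_q\Phi_q=U_q$. Assign to each column its interval in the tree, and assign $[q]$ to the last column. Every point lies in at most $\ell$ assigned intervals.

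A column of $\Phi_q$ with interval $I$ vanishes outside $I$, because the nonconstant Haar vectors have sum zero. Its entries are partial sums of a unit vector supported on $I$, so they have absolute value at most $\sqrt{|I|}$. Its norm is therefore at most $|I|$.

Obtain $\Phi$ by replacing each factor $\nabla_q$ of $\Delta$ with $\Phi_q$. Column $i$ is supported on a product of intervals. Let $a_i$ be the number of points in that product. Then the column has norm at most $a_i$.

Each point lies in at most $\ell^k$ of these products. This gives the row sparsity, the bound on $\sum_ia_i$, and the construction time. Finally, Cauchy–Schwarz in each row gives
$$\|\Phi x\|^2\le\ell^k\sum_{u,i}\Phi_{ui}^2x_i^2\le\ell^k\sum_ia_i^2x_i^2.\qquad\square$$

## Appendix B. BMP Proofs

*Proof of Lemma 1.* Compare the two sides one Kronecker factor at a time.

- If $i\notin\gamma_j$, the restriction selects the last row of $T_i$, which is $1^\top=B_{\{n_i\}}$.
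- If $i\in\gamma_j$ is plain, the factor is $n_i^{-1/2}U_{n_i}T_i=I$.
- If $i\in\gamma_j$ is binned, the restriction selects the prefix sums at the cut points. Their successive differences are the rows of $B_{C_{j,i}}$. $\square$

*Proof of Lemma 2.* (a) The matrix $N$ is upper triangular with unit diagonal, so $N_\Gamma$ is invertible. If $N(u,u')\ne0$, then $u'$ is obtained from $u$ by raising some binned coordinates to $n_i$. Every cut set contains $n_i$, so $u\in\Gamma$ implies $u'\in\Gamma$. Hence $(NTp)_\Gamma=N_\Gamma(Tp)_\Gamma$.

(b) Let $F_i$ consist of the first $n_i-1$ columns of $T_i^{-1}$. We have $N_ie_u=e_u$ for $u<n_i$, and $R_i1=n_ie_{n_i}$. Also $1^\top=e_{n_i}^\top T_i$. Therefore
$$R_i^{-1}=\big[\,F_i\ \ \ n_i^{-1}1\,\big],\qquad 1^\top F_i=0.\tag{1}$$
Expanding $p=R^{-1}\alpha$ gives
$$p=\sum_\tau\Bigg(\bigotimes_i\begin{cases}F_i&i\in\tau\\n_i^{-1}1&i\notin\tau\end{cases}\Bigg)\alpha_{\Omega_\tau}.$$
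The terms are mutually orthogonal by (1). For plain $i$ we have $F_i^\top F_i=I/n_i$. For binned $i$, the matrix $F_i$ appends a zero and then applies $\nabla_{n_i}$. So the term for $\tau$ has squared norm $c_\tau\|\Delta_\tau\alpha[\tau]\|^2$, where $c_\tau$ is the product of $1/n_i$ over all $i$ that are plain or outside $\tau$.

(c) The last row of each $R_i$ is $1^\top$, so $\alpha_{\mathcal X_\gamma}=\big(\bigotimes_{i\in\gamma}R_i\big)M_\gamma p$. $\square$

*Proof of Theorem 1.* By Lemma 1 and the orthogonality of $O_j$, the loss $\|Vp-v\|^2$ equals the objective of Line 2 at $f=(Tp)_\Gamma$. This objective has a unique minimizer, because each $\Delta_j$ is invertible and the grids cover $\Gamma$. Since $T$ is invertible, $(Tp)_\Gamma$ ranges over all of $\mathbb R^\Gamma$.

The least-squares solutions are thus the vectors $p$ with $(Tp)_\Gamma=\hat f$. By Lemma 2(a), this condition is equivalent to $(Rp)_\Gamma=N_\Gamma\hat f$. The remaining coordinates of $Rp$ are free.

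By Lemma 2(b), minimizing $\|p\|$ over the free coordinates splits into one strictly convex problem for each $\tau$. Line 4 solves these problems for $\tau\in\mathcal W^\downarrow$. Hence $\hat\alpha$ agrees with $RV^+v$ wherever it is defined. Lemmas 2(c) and 1 now give the two claims. $\square$

## Appendix C. Solver Proofs

We use two standard results.

**Proposition 1 (Matrix Chernoff bound [25, Theorem 1.1]).** *Let $W_a$ be finitely many independent random positive semidefinite $M\times M$ matrices, and let $K=\sum_a\mathbb EW_a$. Suppose that each $W_a$ either is constant or always satisfies $W_a\preceq\rho K$. For $0<\delta\le1$,*
$$(1-\delta)K\preceq\sum_aW_a\preceq(1+\delta)K$$
*with probability at least $1-2Me^{-\delta^2/(3\rho)}$.*

This form follows by conjugating with $K^{-1/2}$ on the range of $K$ and splitting the constant terms into small pieces.

**Proposition 2 (Random projections [26]).** *Given $q$ vectors, a suitably scaled random sign matrix with $O(\log(2q/\eta))$ rows changes each squared norm by a factor in $[1/2,3/2]$, with probability at least $1-\eta$.*

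The next lemma supplies the recursive preconditioner.

**Lemma 4.** *Let $G$ be an $M'\times M$ matrix with at most $r\ge1$ nonzeros per row. Suppose we are given $s_1,\dots,s_M\ge1$ with $G^\top G\preceq\operatorname{diag}(s_i^2)$, and put $s=\sum_is_i$. There is a number $\kappa=O(\log2s)$ and a randomized construction of a symmetric operator $Z$ such that, with probability at least $1-\eta$,*
$$(I+G^\top G)^{-1}\preceq Z\preceq\kappa\,(I+G^\top G)^{-1}.$$
*Constructing $Z$ and $\kappa$ takes time $r(M'+s)$, and applying $Z$ takes time $rs$, both up to a fixed power of $\log((M'+s)/\eta)$.*

*Proof.* In this proof, $\tilde O$ hides such a power. Write $K\approx_cK'$ if $c^{-1}K'\preceq K\preceq cK'$. Let $t$ be the least positive integer with $2^t\ge12t\max_is_i$, so that $t=O(\log2s)$. Put $\delta=1/(12t)$ and $\theta=1+\delta$.

*Dropping columns.* For $0\le h\le t$, define
$$H_h=I+4^{-h}G^\top G,\qquad\mathcal A_h=\{i:s_i>\delta2^h\}.$$
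Then $H_{h+1}\preceq H_h\preceq4H_{h+1}$. The sets $\mathcal A_h$ decrease from $[M]$ to the empty set, and
$$|\mathcal A_h|\le12ts\,2^{-h}.\tag{2}$$

Let $G_h$ be $2^{-h}G$ with the columns outside $\mathcal A_h$ set to zero, and let $K_h=I+G_h^\top G_h$. The hypothesis on $G$ gives $\|(2^{-h}G-G_h)x\|\le\delta\|x\|$. So the norms of the vectors $(x,2^{-h}Gx)$ and $(x,G_hx)$ differ by at most $\delta\|x\|$. Both norms are at least $\|x\|$, and therefore $K_h\approx_{\theta^2}H_h$.

*The induction.* For $h=t,\dots,0$, we construct a matrix $\tilde K_h$ and a symmetric operator $Z_h$ with
$$\tilde K_h\approx_\theta K_h,\qquad\tilde K_h^{-1}\preceq Z_h\preceq\kappa_h\tilde K_h^{-1}.\tag{3}$$
Here $\tilde K_h=I+\tilde G_h^\top\tilde G_h$, where $\tilde G_h$ consists of $\tilde O(|\mathcal A_h|)$ rescaled rows of $G_h$. The numbers $\kappa_h$ are given by $\kappa_t=1$ and $\kappa_h=\theta^{12}\kappa_{h+1}+1$. Since $\theta^{12t}\le e$, they satisfy $\kappa_h\le e(t+1)$.

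Start with $\tilde K_t=Z_t=I$. Suppose (3) holds at level $h+1$. Put $X=\theta^6Z_{h+1}$ and $\lambda=4\theta^{12}\kappa_{h+1}$. Any matrix $K\approx_{\theta^3}H_h$ satisfies $\theta^{-6}\tilde K_{h+1}\preceq K\preceq4\theta^6\tilde K_{h+1}$, and hence
$$K^{-1}\preceq X\preceq\lambda K^{-1}.\tag{4}$$

*Sampling rows.* For a row $g$ of $G_h$, viewed as a column vector, let $\zeta_g=g^\top K_h^{-1}g$. Then
$$\sum_g\zeta_g=\operatorname{tr}(I-K_h^{-1})\le|\mathcal A_h|.$$
Let $F$ be $I$ stacked on $G_h$, so that $F^\top F=K_h$. By (4), the eigenvalues of $K_h^{1/2}XK_h^{1/2}$ lie in $[1,\lambda]$. Thus
$$\zeta_g\le g^\top XK_hXg=\|FXg\|^2\le\lambda^2\zeta_g.$$

Draw a projection $\Pi$ from Proposition 2, with failure probability $\eta/(4t)$. Form $\Pi FX$ by applying $X$ to each row of $\Pi F$. The estimates $\tilde\zeta_g=2\|\Pi FXg\|^2$ then lie in $[\zeta_g,3\lambda^2\zeta_g]$. Computing all of them takes $\tilde O(1)$ applications of $X$ and $\tilde O(rM'+M)$ further operations.

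Put $\rho=\delta^2/(12\ln(8Mt/\eta))$. Keep each nonzero row $g$ independently with probability $\pi_g=\min\{1,\tilde\zeta_g/\rho\}$, and scale it by $\pi_g^{-1/2}$. This defines $\tilde G_h$, and $\mathbb E\tilde K_h=K_h$.

If $\pi_g<1$, then $gg^\top/\pi_g\preceq(\zeta_g/\pi_g)K_h\preceq\rho K_h$. Apply Proposition 1 with deviation $\delta/2$. Since $\theta^{-1}\le1-\delta/2$, it gives $\tilde K_h\approx_\theta K_h$, except with probability $\eta/(4t)$.

The expected number of kept rows is at most $\mu=3\lambda^2|\mathcal A_h|/\rho$. If $\mathcal A_h$ is empty, none are kept. Otherwise the scalar Chernoff bound shows that more than $2\mu$ are kept with probability at most $e^{-\mu/3}\le\eta/(4t)$. In that event we abort.

*The recursion.* Define
$$Z_h=\lambda^{-1}\big((1+\lambda)X-X\tilde K_hX\big).$$
Then $\tilde K_h^{1/2}Z_h\tilde K_h^{1/2}=\psi\big(\tilde K_h^{1/2}X\tilde K_h^{1/2}\big)$, where $\psi(x)=x(1+\lambda-x)/\lambda$. By (4), the argument of $\psi$ has eigenvalues in $[1,\lambda]$. On that interval,
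$$1\le\psi(x)\le\frac{(1+\lambda)^2}{4\lambda}\le\frac\lambda4+1=\kappa_h.$$
This proves (3) at level $h$. The total failure probability over all levels is below $\eta$. Finally, take $Z=\theta^3Z_0$ and $\kappa=\theta^6\kappa_0$.

*Running time.* Sort the coordinates so that each $\mathcal A_h$ is an initial segment. By induction, $Z_h$ is block diagonal with respect to $\mathcal A_h$ and its complement, and it is a known multiple of the identity on the complement.

Let $c_h$ be the cost of applying its block on $\mathcal A_h$. This uses two applications of $X$ and one of $\tilde K_h$, all to vectors supported on $\mathcal A_h$. Hence $c_h\le2c_{h+1}+\tilde O(r|\mathcal A_h|)$, with $c_h=0$ when $\mathcal A_h$ is empty. By (2),
$$c_h\le\sum_{h'\ge h}2^{h'-h}\,\tilde O(r|\mathcal A_{h'}|)=\tilde O(rs).$$
The complement costs only $O(M)\le O(s)$. So each $Z_h$ can be applied in time $\tilde O(rs)$, and each of the $t$ levels is constructed in time $\tilde O(r(M'+s))$. $\square$

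*Proof of Theorem 2.* The columns of $J$ have disjoint supports, so after rescaling the unknowns we may assume $J^\top J=I$. If $\Delta=I$, then $x^*=J^\top w$. Otherwise take $k$ and $b$ as small as possible, so that $2^k\le M$ and $b\le M$. Put
$$A=J^\top\Delta^\top\Delta J,\qquad P=I-JJ^\top.$$

*Step 1: a sparse penalty.* For each $i\in[M]$, define a random vector $z_i$ as follows. If row $i$ of $J$ is zero, let $z_i=e_i$. Otherwise let $g$ be the column of $J$ with $g_i\ne0$. Draw an index $i'$ with probability $g_{i'}^2$, and set
$$z_i=\frac{g_{i'}e_i-g_ie_{i'}}{\sqrt{g_i^2+g_{i'}^2}}.$$
In both cases $J^\top z_i=0$ and $\|z_i\|\le1$, so $z_iz_i^\top\preceq P$.

Let $E$ be the support of a column $g$. For any vector $u$, Lagrange's identity gives
$$\sum_{i\in E}\mathbb E(z_i^\top u)^2=\sum_{i<i'\in E}(g_{i'}u_i-g_iu_{i'})^2=\|u_E\|^2-(g^\top u)^2.$$
Summing over the columns and the zero rows shows that $\sum_i\mathbb Ez_iz_i^\top=P$.

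Draw $q=O(\log(M/\eta))$ independent copies of every $z_i$, and scale them by $\sqrt{2/q}$. Let $Y$ have these vectors as rows. Each row has at most two nonzeros, and each draw takes $O(\log M)$ time by binary search. By Proposition 1, with probability at least $1-\eta/2$,
$$P\preceq Y^\top Y\preceq3P.$$

*Step 2: relaxing the gluing.* Let $H=\Delta^\top\Delta+4^kY^\top Y$. We claim that
$$A^{-1}\preceq J^\top H^{-1}J\preceq2A^{-1}.\tag{5}$$
For any vector $c$,
$$c^\top J^\top H^{-1}Jc=\max_u\big(2c^\top J^\top u-u^\top Hu\big).$$
Restricting the maximum to $u=Jx$ and using $YJ=0$ gives the lower bound.

For the upper bound, take any $u$ and let $x=J^\top u$. Then $Jx=u-Pu$, so
$$x^\top Ax\le2\|\Delta u\|^2+2\cdot4^k\|Pu\|^2\le2u^\top Hu.$$
The maximum is therefore at most $\max_x\big(2c^\top x-\tfrac12x^\top Ax\big)=2c^\top A^{-1}c$.

*Step 3: changing basis on each grid.* Take $\Phi$ and $a_i$ from Lemma 3, and let $G=2^kY\Phi$. Since $\Delta\Phi$ is orthogonal, $\Phi^\top H\Phi=I+G^\top G$. Hence
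$$H^{-1}=\Phi(I+G^\top G)^{-1}\Phi^\top.$$
The matrix $G$ has $qM$ rows, each with at most $r=2\ell^k$ nonzeros. Moreover,
$$G^\top G\preceq3\cdot4^k\Phi^\top\Phi\preceq\operatorname{diag}(s_i^2),\qquad s_i=2^{k+1}\ell^{k/2}a_i.$$
These numbers satisfy $r\sum_is_i\le2^{k+2}\ell^{5k/2}M$.

Apply Lemma 4 with failure probability $\eta/2$. By (5), the operator $B=J^\top\Phi Z\Phi^\top J$ satisfies $A^{-1}\preceq B\preceq2\kappa A^{-1}$. Because $2^k\le M$ and $b\le M$, both $\kappa$ and the logarithmic factors of Lemma 4 are at most $\log^{O(1)}(M/\eta)$. So $B$ can be constructed and applied in time $2^k\ell^{5k/2}M\log^{O(1)}(M/\eta)$.

*Step 4: iteration.* Start from $x=0$ and repeat
$$x\leftarrow x+\frac1{2\kappa}B\big(J^\top\Delta^\top w-Ax\big).$$
Each step multiplies $\|\Delta J(x-x^*)\|=\|A^{1/2}(x-x^*)\|$ by at most $1-1/(2\kappa)$. The initial value is at most $\|w\|$, because $\Delta Jx^*$ is an orthogonal projection of $w$. Thus $O(\kappa\log(1/\varepsilon))$ steps suffice. A product with $A$ costs $O(kM)$, which gives the stated time. $\square$

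## Appendix D. Computational Complexity

*Proof of Theorem 3.* Encode a point $u$ by the string of pairs $(i,u_i)$ for $i$ in its support, in increasing order of $i$. List the points of every $\Gamma_j$ and of every $\mathcal X_\gamma$ with $\gamma\in\mathcal W$. The number of strings plus their total length is at most
$$L=\sum_j(1+|\gamma_j|)m_j+\sum_{\gamma\in\mathcal W}(1+|\gamma|)n_\gamma=O(m\log m).$$
Sorting the list identifies equal points, so $\mathcal X$ is never enumerated. Lines 1 and 5 take time $O(L)$ by Appendix A.

*(a)* Every attribute appears at full resolution in some table, so the alphabet of pairs has size $\sum_in_i\le m$. Lexicographic radix sort then takes time $O(L)$.

The matrices $\Delta_j$, $\Delta_\tau$ and $N$ are all identities. Line 2 is therefore one weighted average per point, Line 3 changes nothing, and Line 4 sets the free coordinates to zero. These steps take time $O(L)$, and the result is exact by Theorem 1.

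*(b) Running time.* Comparison sorting takes time $\tilde O(m)$. Each row of $N_\Gamma$ has at most $2^k$ nonzeros, so Line 3 takes time $\tilde O(2^km)$.

Line 2 is the problem $\min_f\|\Delta Jf-w\|$ with
$$\Delta=\bigoplus_j\Delta_j,\qquad Jf=\big(\sigma_j^{-1}\nu_j^{-1/2}f_{\Gamma_j}\big)_j.$$
Fixing the plain coordinates of a table gives one block of $\Delta$. So $\Delta$ is a $(k,b)$-grid operator of order at most $m$, and $J$ is a gluing matrix.

For Line 4, let $\Delta'=\bigoplus_{\tau\in\mathcal W^\downarrow}\Delta_\tau$. Let $\alpha^0$ stack the padded arrays, with the known values in place and zeros at the free coordinates. Let $J'$ insert the free coordinates. Then Line 4 is the problem $\min_x\|\Delta'J'x+\Delta'\alpha^0\|$.

A binned attribute has $n_i\ge3$. The order of the $(k,b)$-grid operator $\Delta'$ is therefore at most
$$\sum_{\gamma\in\mathcal W}\ \prod_{i\in\gamma\text{ plain}}n_i\prod_{i\in\gamma\text{ binned}}(n_i+1)\le(4/3)^km.$$

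Solve both problems by Theorem 2, with accuracy $\varepsilon'=\varepsilon/(3m^6)$ and failure probability $1/(2m)$ each. Since $\ell\ge2$, we have $8/3\le\ell^{3/2}$. The total time is thus $\tilde O(m\ell^{4k}\log(1/\varepsilon))$.

*(b) Accuracy.* Assume that both solves succeed. Let $f^*$ be the exact solution of Line 2 and $\tilde f$ the computed one. Put $\Lambda=\sigma_{\max}\|v\|$, and note that $\|w\|=\|v\|$.

The error in $\hat y_j$ is $\sigma_j$ times the norm of the $j$th block of $\Delta J(\tilde f-f^*)$. It is therefore at most $\varepsilon'\Lambda$.

We turn to the workload answers. By Lemma 3(a) and $\nu_j\le m$, every $f\in\mathbb R^\Gamma$ satisfies
$$\|f\|^2\le\sum_jm_j^2\|\Delta_jf_{\Gamma_j}\|^2\le m^3\sigma_{\max}^2\|\Delta Jf\|^2.$$
Hence $\|f^*\|\le m^2\Lambda$ and $\|\tilde f-f^*\|\le\varepsilon'm^2\Lambda$.

The entries of $N_\Gamma$ have absolute value at most one, so $\|N_\Gamma\|\le m$. Let $\alpha^0$ and $\tilde\alpha^0$ be the inputs to Line 4 obtained from $f^*$ and $\tilde f$. Each point of $\Gamma$ contributes at most one entry to these vectors. Therefore
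$$\|\tilde\alpha^0-\alpha^0\|\le\varepsilon'm^3\Lambda,\qquad\|\tilde\alpha^0\|\le2m^3\Lambda.$$

Lemma 3(a) gives $\|\Delta'\|\le m$ and $\|(\Delta')^{-1}\|\le m$. Exact completion is a linear map that does not increase $\|\Delta'\cdot\|$, so its norm is at most $m^2$. By Theorem 2, the computed completion of $\tilde\alpha^0$ is within $\varepsilon'm^2\|\tilde\alpha^0\|$ of its exact completion. The total error after Line 4 is thus at most $3\varepsilon'm^5\Lambda$.

Finally, (1) shows that $\|R_i^{-1}\|$ is at most $2$ for binned $i$ and at most $1$ for plain $i$. Line 5 therefore multiplies the error by at most $2^k\le m$. By Theorem 1, each $\hat\mu_\gamma$ is within $3\varepsilon'm^6\Lambda=\varepsilon\Lambda$ of $M_\gamma V^+v$. $\square$

## Appendix E. Hardness Proofs

*Proof of Theorem 4.* In each setting we construct a consistent system $Qp=y$ whose solutions all give solutions of $Ax=\beta$. This suffices, because $Q^+y$ solves any consistent system $Qp=y$.

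*(a)* The domain consists of the pairs $(e,+)$ and $(e,-)$, where $e$ ranges over the nonzero positions of $A$. Let $\pi$ permute these positions by one cycle within each column. Use the following three partitions.

1. The bins $\{(e,+),(e,-)\}$, each with answer $0$.
2. The bins $\{(\pi(e),+),(e,-)\}$, each with answer $0$.
3. For each row $i$ and each sign, the bin $\{(e,\pm A_e):e\text{ in row }i\}$, with answer $\pm\beta_i$.

The first two tables are matched exactly if and only if $p(e,\pm)=\pm x_{\operatorname{col}(e)}$ for some vector $x$. The third table then states that $Ax=\beta$. Take the one-way marginal, which is $p$ itself, as the workload.

*(b)* For a row $i$ with nonzeros in columns $c_1,\dots,c_h$, introduce partial sums satisfying
$$t_{i,0}=0,\qquad t_{i,g}=t_{i,g-1}+A_{ic_g}x_{c_g}\quad(1\le g\le h),\qquad t_{i,h}=\beta_i.$$
Denote all the variables, old and new, by $\xi_a$. After rearrangement, every equation either fixes one variable or has the form $\xi_a+\xi_{a'}=\xi_{a''}$ with three distinct variables. Two equations of the second kind share at most one variable.

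Create one attribute with values $\{0,1\}$ for each variable. Interpret $\xi_a$ as the total of $p$ over the records in which attribute $a$ equals $1$. For an equation that fixes $\xi_a$, measure this cell with the prescribed answer. For a sum equation, measure the five cells of the $(a,a',a'')$-marginal outside $\{000,101,011\}$, each with answer $0$. Any $p$ that matches these measurements satisfies all the equations. Take the one-way marginals as the workload.

It remains to check that such a $p$ exists. The moments $\phi(\tau)=\sum_up(u)\prod_{a\in\tau}u_a$ form an invertible triangular transform of $p$, so they may be prescribed freely. Given a solution $\xi$, set $\phi(\{a\})=\xi_a$. For each sum equation, set
$$\phi(\{a,a''\})=\xi_a,\qquad\phi(\{a',a''\})=\xi_{a'}.$$
Set all other moments to zero. These choices do not conflict, because no pair of variables occurs in two sum equations.

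By inclusion–exclusion, the cells $111$, $110$, $100$ and $010$ vanish. The cell $001$ equals $\xi_{a''}-\xi_a-\xi_{a'}=0$. So $p$ matches every measurement. $\square$
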